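# When Does Gradient Compression Need Randomness?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether $P$ workers need randomness to save communication when they minimize the average of $L$-smooth losses on $\mathbb R^d$, each accessed through an exact first-order oracle. We allow every deterministic broadcast protocol, with arbitrary encoders, memory and order of speakers.

Our main result is that reaching squared gradient norm $\varepsilon$ from an initial gap $\Delta$ takes $\Theta(PdL\Delta/\varepsilon)$ bits in total. It requires $P\ge3$, small enough $\varepsilon$, and $d\gtrsim(L\Delta/\varepsilon)(P+\log Q)$, where $Q\gtrsim L\Delta/\varepsilon$ bounds the oracle calls per worker. In this regime no form of top-$k$ compression or error feedback improves on quantized gradient descent in the worst case. The bound persists when all local gradients lie within $O(\sqrt\varepsilon)$ of their mean, where randomization saves a factor of order $P$.

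For convex local losses the answer is reversed. If the average has condition number $\kappa$, our deterministic method sends $\widetilde O((d+P)(1+\sqrt{\kappa/P}))$ bits per worker. For $d\ge P$ this matches the best known randomized bound up to logarithms.

More generally, let the local curvature be at least $-\rho$, with $L/P\le\rho\le L$. In high dimension and for small enough $\varepsilon$, the deterministic cost is $\widetilde\Theta(Pd\rho\Delta/\varepsilon)$. For a $\mu$-strongly convex average with $\mu\le\rho/60$ it is $\widetilde\Theta(Pd\sqrt{\rho/\mu})$, where the lower bound also requires $d\gtrsim PQ$.

## 1 Introduction

In data-parallel learning, $P$ workers minimize
$$F(x)=\frac1P\sum_{p=1}^Pf_p(x),\qquad x\in\mathbb R^d,$$
and only worker $p$ can evaluate $f_p$. Exchanging gradients is expensive, so they are usually sparsified or quantized [2, 3]. Error feedback stores what was left out and sends it later.

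Murata and Suzuki [1] asked how little communication suffices to keep the rate of uncompressed SGD, especially in early iterations. They combined error feedback with acceleration and showed that the accumulated compression error carries a factor $1/P$. This factor comes from independent, unbiased random sparsification, which they chose over the deterministic top-$k$ rule. The same cancellation of errors now gives methods whose communication per worker decreases with $P$, for convex [4, 5] and nonconvex [6] problems.

No comparable guarantee is known for deterministic compression. For example, the general bound for EF21 with top-$k$ [8] is best when nothing is compressed, and the improvement in [9] needs sparse data. We determine whether this reflects a weakness of the known methods or a real limit of deterministic communication.

**Main contribution.** We prove lower bounds for all deterministic protocols and construct a deterministic method that meets them up to logarithms.

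> In high dimension and with $P\ge3$ workers, no deterministic protocol saves more than a constant factor over quantized gradient descent on worst-case smooth nonconvex problems. This holds even on a class where random protocols save a factor of order $P$. If the local losses are convex and $d\ge P$, the $\sqrt P$ saving of random compression is available without randomness.

Between these cases, the cost is set by the negative curvature $\rho$ of the local losses. For $L/P\le\rho\le L$, the smoothness constant affects it only through logarithms. Table 1 shows the two ends.

| | $F$ strongly convex, $f_p$ convex | $F$ strongly convex, $f_p$ nonconvex | $F$ nonconvex | $F$ nonconvex, $\mathcal V=C\varepsilon$ |
|---|---|---|---|---|
| Quantized (accelerated) GD | $d\sqrt\kappa$ | $d\sqrt\kappa$ | $dL\Delta/\varepsilon$ | $dL\Delta/\varepsilon$ |
| Randomized | $d\sqrt{\kappa/P}$ [4, 5] | $d\sqrt\kappa/P^{1/4}$ [7] | $dL\Delta/(\sqrt P\varepsilon)$ [6] | $dL\Delta/(P\varepsilon)$ |
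| **Deterministic, this paper** | at most $d\sqrt{\kappa/P}$ | at least $d\sqrt\kappa$ | at least $dL\Delta/\varepsilon$ | at least $dL\Delta/\varepsilon$ |

*Table 1: Total communication divided by $P$. Here $\kappa=L/\mu$, $\mathcal V$ bounds the squared deviation of local gradients from their mean, and $C$ is a large constant. Constants, logarithms and additive terms $d$ are omitted. The cited bounds count real coordinates, and the others count bits. The last row holds under the dimension conditions of Sections 4 and 5.*

**Related work.** Huang et al. [10], He et al. [5] and Tyurin [11] prove lower bounds for linear-span or zero-respecting methods that must use a specified random sparsifier. These do not restrict a well-chosen compressor.

Bit lower bounds for arbitrary encoders go back to Tsitsiklis and Luo [12]. Alistarh and Korhonen [13] obtain bounds of order $Pd$ times a logarithm and leave the dependence on the condition number open. Vempala et al. [14] separate deterministic from randomized communication for exactly solving linear systems. These three papers allow unlimited local computation, whereas we bound the number of oracle calls. Menart and Nikolov [15] and Basu et al. [16] study information-limited oracles for nonsmooth convex problems.

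Woodworth and Srebro [17] show that deterministic methods need more gradient *evaluations* than randomized ones, even for convex sums. Our upper bound shows that their separation does not carry over to *communication*.

Our algorithm uses the lower models of MISO [18], the principle that greedy selection is as good as random selection [19], triggered messages as in LAG [20], and proximal acceleration [21]. Its nonconvex outer loop is the recursive regularization used in [1]. Our lower bounds build on chain functions [22, 24], their division among workers [23], a smooth gate like that of [25], and the rectangle argument for equality testing [26]. The main new step is an adversary that makes *each* link of a chain cost $\Omega(Pd)$ bits.

## 2 Notation and Assumptions

Norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change from line to line. The notation $\widetilde O$ hides powers of logarithms of $P$, $L/\mu$, $LD^2/\varepsilon$ and $L\Delta/\varepsilon$. Assumption 1 is always in force.

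**Assumption 1.** Each $f_p$ is $L$-smooth and $f_p+\frac\rho2\|\cdot\|^2$ is convex, where $0\le\rho\le L$.

Thus $\rho=0$ means convex local losses, and $\rho=L$ imposes smoothness only.

**Assumption 2 (Strongly convex).** $F$ is $\mu$-strongly convex, its minimizer satisfies $\|x_*\|\le D$, and $\|\nabla f_p(0)\|\le G_0:=LD$. The goal is $F(x_{\rm out})-F(x_*)\le\varepsilon$, where $\varepsilon\le LD^2$.

**Assumption 3 (Nonconvex).** $F(0)-\inf F\le\Delta$ and $\|\nabla f_p(0)\|\le G_0:=\sqrt{2L\Delta}$. The goal is $\|\nabla F(x_{\rm out})\|^2\le\varepsilon$, where $\varepsilon\le L\Delta$.

**Assumption 4 (Similar workers).** $\|\nabla f_p(x)-\nabla F(x)\|^2\le\mathcal V$ for all $p$ and $x$.

Assumption 4 implies the bounded variance condition of [1].

**Protocols.** A deterministic protocol proceeds in turns. The bits broadcast so far determine which worker acts next, or whether the protocol has ended. The acting worker adaptively queries points $x$, receives $(f_p(x),\nabla f_p(x))$, and then broadcasts one bit. Its decisions are arbitrary Borel functions of everything it has seen.

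The last acting worker names the output. The output need not be transmitted, and we count it as a query. A *$(B,Q)$-protocol* has at most $B$ turns and at most $Q$ queries per worker. By truncation, we may assume that these limits hold for every sequence of oracle answers.

This model includes top-$k$, sign and threshold compression at finite precision, with any error feedback, momentum or local steps. It also includes a server with free downlink, since each worker can simulate the server.

**Rounding.** Let $\mathrm{Round}_\xi(g)$ be a nearest point to $g$ in $(\xi/\sqrt d)\mathbb Z^d$. Its error is at most $\xi/2$. Coding each integer coordinate by an Elias code and using concavity of the logarithm, a lattice point $w$ takes
$$O\big(d\log(2+\|w\|^2/\xi^2)\big)\ \text{bits}.\tag{1}$$

## 3 Proposed Algorithm

The method has three parts.

**Regularization.** Set $\lambda=\rho+L/P$. For a center $v$, define
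$$F_v(x)=F(x)+\lambda\|x-v\|^2,\qquad h_p(x)=f_p(x)+\tfrac\lambda2\|x-v\|^2.$$
Each $h_p$ is convex and $2P\lambda$-smooth, and $F_v=\frac1P\sum_ph_p+\frac\lambda2\|\cdot-v\|^2$.

**Triggered feedback.** Worker $p$ keeps an affine function $\ell_p\le h_p$ whose rounded slope is public. At the current point $x$, the gap $h_p(x)-\ell_p(x)$ measures what the worker has not yet communicated. The worker sends a vector only when this gap exceeds its threshold. It then doubles the threshold, which prevents any one worker from sending many vectors.

**Algorithm 1: TrigProx$(v,\delta)$**

1. Set $G=G_0+L\|v\|$, $\theta=\delta/50$, $\xi=\sqrt{\lambda\theta/(64P)}$ and $S=1+\lceil17\ln(1+G^2/(2\lambda\theta))\rceil$.
2. Each worker sets $\ell_p$ to the tangent of $h_p$ at $v$ and broadcasts $w_p=\mathrm{Round}_\xi(\nabla\ell_p)$.
3. Run $S$ phases. In each, reset all thresholds to $\theta_p=\theta$ and repeat:
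   - Set $x=v-\frac1{\lambda P}\sum_pw_p$.
   - *Poll:* each worker broadcasts one bit saying whether $e_p:=h_p(x)-\ell_p(x)$ exceeds $\theta_p$. If none does, end the phase.
   - *Update:* the first worker with $e_p>\theta_p$ takes the tangent $\tau$ of $h_p$ at $x$. It sets $\ell_p\leftarrow\frac78\ell_p+\frac18\tau$, doubles $\theta_p$, and broadcasts $w_p=\mathrm{Round}_\xi(\nabla\ell_p)$.
4. Return $x$.

*Remark (Why no randomness is needed).* The gaps $e_p$ are nonnegative, so they cannot cancel. Each worker can therefore decide alone whether its update will make progress.

**Acceleration.** For strongly convex $F$, we apply Nesterov's method to the proximal steps.

**Algorithm 2: Acc-TrigProx**

1. Set $\alpha=\sqrt{\mu/(2\lambda+\mu)}$, $\delta=\alpha^4\lambda\varepsilon/(16L)$ and $y=z=0$.
2. Repeat $T=\lceil\alpha^{-1}\ln(4LD^2/(\alpha^2\varepsilon))\rceil$ times, in this order:
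$$v\leftarrow\frac{y+\alpha z}{1+\alpha},\qquad y\leftarrow\mathrm{TrigProx}(v,\delta),\qquad z\leftarrow(1-\alpha)z+\alpha v+\frac{y-v}\alpha.$$
3. Return $y$.

## 4 Convergence Analysis

Upper bounds are proved in Appendix A and lower bounds in Appendix B.

**Proposition 4.1.** Suppose $\|\nabla f_p(0)\|\le G_0$ for all $p$, and let $\Lambda=\ln\big(3P(1+G^2/(\lambda\delta))\big)$. TrigProx returns $x$ with $F_v(x)-\min F_v\le\delta$. Each worker sends $O(d\Lambda^3+P\Lambda^2)$ bits and makes $O(P\Lambda^2)$ queries.

**Theorem 4.2 (Strongly convex, upper bound).** Under Assumptions 1 and 2, Acc-TrigProx reaches accuracy $\varepsilon$. Each worker sends
$$\widetilde O\left((d+P)\sqrt{1+\frac\rho\mu+\frac L{P\mu}}\right)$$
bits and makes $\widetilde O(P\sqrt{1+\lambda/\mu})$ queries.

*Remark.* For convex local losses and $d\ge P$, this is $\widetilde O(d+d\sqrt{\kappa/P})$ bits per worker, the cost obtained in [4, 5] with independent unbiased compressors. To our knowledge, the best previous deterministic bound was $\widetilde O(d\sqrt\kappa)$. The saving is in bits rather than rounds, because the updates are sequential.

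The term $\rho/\mu$ cannot be removed.

**Theorem 4.3 (Strongly convex, lower bound).** Let $P\ge3$, $\mu\le\rho/60$ and $\varepsilon\le c\mu D^2$. Put $N_{\rm sc}=\sqrt{\rho/\mu}\,\ln(\mu D^2/\varepsilon)$ and suppose $d\ge CP(Q+N_{\rm sc})$. Every deterministic $(B,Q)$-protocol with
$$B\le c\,Pd\,N_{\rm sc}$$
fails on some quadratic instance satisfying Assumptions 1 and 2.

For $\rho\ge L/P$ and sufficiently large $d$, Theorems 4.2 and 4.3 agree up to logarithms.

## 5 Extension to Nonconvex Cases

For nonconvex $F$, we repeat the proximal step without momentum.

**Algorithm 3: Reg-TrigProx**

1. Set $v=0$ and $\delta=\varepsilon/(32(L+2\lambda))$.
2. Compute $x=\mathrm{TrigProx}(v,\delta)$.
3. If $\|x-v\|\le\sqrt\varepsilon/(4\lambda)$, return $x$. Otherwise set $v\leftarrow x$ and go to step 2.

**Theorem 5.1 (Nonconvex, upper bound).** Under Assumptions 1 and 3, Reg-TrigProx reaches accuracy $\varepsilon$. Each worker sends
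$$\widetilde O\left((d+P)\Big(1+\frac{(\rho+L/P)\Delta}\varepsilon\Big)\right)$$
bits and makes $\widetilde O(P(1+\lambda\Delta/\varepsilon))$ queries.

Our main theorem is the corresponding lower bound.

**Theorem 5.2 (Nonconvex, lower bound).** Let $P\ge3$, $\rho\Delta\ge C\varepsilon$, $\mathcal V\ge C\varepsilon$ and
$$d\ge C\,\frac{\rho\Delta}\varepsilon\,(P+\ln Q).$$
For every deterministic $(B,Q)$-protocol with
$$B\le c\,Pd\,\frac{\rho\Delta}\varepsilon,$$
there is an instance satisfying Assumptions 1, 3 and 4 on which every queried point $x$, including the output, has $\|\nabla F(x)\|^2>\varepsilon$.

*Remark.* For fixed $P$ and $\rho\Delta/\varepsilon$, the number of queries may be exponential in $d$. The theorem therefore covers top-1 compression and long runs of local steps.

**Corollary 5.3.** Consider Assumptions 1, 3 and 4 with $\rho=L$.

- (a) If $\mathcal V\le\varepsilon/16$, one worker can solve the problem alone.
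- (b) Under the conditions of Theorem 5.2, and with $Q\ge CL\Delta/\varepsilon$, the optimal deterministic cost is $\Theta(PdL\Delta/\varepsilon)$ bits.
- (c) If $\mathcal V=O(\varepsilon)$, a protocol with shared randomness achieves $\mathbb E\|\nabla F(x_{\rm out})\|^2\le\varepsilon$ with $O(dL\Delta/\varepsilon)$ expected bits in total.

Thus a constant-factor change in $\mathcal V$ takes the deterministic cost from no communication to the full cost of gradient descent.

*Remark (Communication per iteration).* The target in [1] is the SGD iteration count $O(L\Delta/\varepsilon+\mathcal VL\Delta/(P\varepsilon^2))$. Exact local gradients are a special case of the oracle used there. Under the conditions of Theorem 5.2, a method that processes its gradients deterministically and meets this target must send, on average,
$$\Omega\big(d\min\{1,P\varepsilon/\mathcal V\}\big)$$
bits per worker per iteration. In the early regime $\varepsilon\ge\mathcal V/P$, this is $\Omega(1)$ bits per coordinate.

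## 6 Conclusion

With convex local losses and $d\ge P$, triggered messages can replace random compression. With nonconvex local losses in high dimension, every deterministic protocol pays $\Omega(Pd)$ bits per step on a worst-case instance.

Three questions remain. Our bounds do not match for $\rho\ll L/P$. Theorem 4.3 needs $d\gtrsim PQ$, a much stronger condition than that of Theorem 5.2. Finally, we do not know how many random bits the nonconvex savings require.

## A Analysis of the Proposed Algorithms

### A.1 Analysis of TrigProx

**Proof of Proposition 4.1.** Each $\ell_p$ is a convex combination of tangents of the convex function $h_p$, so $\ell_p\le h_p$. Write
$$\frac1P\sum_p\ell_p(\cdot)+\frac\lambda2\|\cdot-v\|^2=\mathcal D+\frac\lambda2\|\cdot-\hat x\|^2,\qquad\Gamma=\min F_v-\mathcal D\ge0.$$
The public point satisfies $\|x-\hat x\|\le\xi/\lambda$. Initially $\mathcal D=F(v)-\|\nabla F(v)\|^2/(2\lambda)$, so the initial gap satisfies $\Gamma_0\le G^2/(2\lambda)$.

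*One update.* Let $\phi=\tau-\ell_p$, so that $\phi(x)=e_p>\theta$. The function $h_p-\ell_p$ is nonnegative and $2P\lambda$-smooth, and its gradient at $x$ is $\nabla\phi$. Hence $\|\nabla\phi\|^2\le4P\lambda e_p$. By the choice of $\xi$,
$$\phi(\hat x)\ge e_p-\sqrt{4P\lambda e_p}\;\xi/\lambda\ge\tfrac34e_p.$$
The update adds $\phi/(8P)$ to the model. It therefore increases $\mathcal D$ by
$$\frac{\phi(\hat x)}{8P}-\frac{\|\nabla\phi\|^2}{128\lambda P^2}\ge\frac{e_p}{16P}.\tag{2}$$

*One phase.* Let $\Gamma$ and $\Gamma'$ be the gaps before and after the phase. By (2), every update has $e_p\le16P\Gamma_0$. Since thresholds double, each worker makes $O(\Lambda)$ updates, and the phase ends.

An update increases $\theta_p$ by less than $e_p$. So (2) gives $\frac1P\sum_p\theta_p\le\theta+16(\Gamma-\Gamma')$ at the end of the phase. At that time $e_p\le\theta_p$ for all $p$, and therefore
$$\Gamma'\le F_v(x)-\mathcal D=\frac1P\sum_pe_p+\frac\lambda2\|x-\hat x\|^2\le2\theta+16(\Gamma-\Gamma').\tag{3}$$
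Thus $\Gamma'-2\theta\le\frac{16}{17}(\Gamma-2\theta)$. After $S-1$ phases we have $\Gamma\le3\theta$. Applying (3) to the last phase gives $F_v(x)-\min F_v\le50\theta=\delta$.

*Cost.* Each worker makes $O(\Lambda^2)$ updates, so there are $O(P\Lambda^2)$ polls. A poll costs each worker one bit and one query. A slope starts with norm at most $G$, and an update changes it by at most $\frac18\sqrt{64P^2\lambda\Gamma_0}\le PG$. By (1), each vector message takes $O(d\Lambda)$ bits. ∎

### A.2 Analysis for Convex Cases

**Proof of Theorem 4.2.** Let $M(v)=\min F_v-F(x_*)$. This shifted Moreau envelope is $2\lambda$-smooth and $\nu$-strongly convex, where $\nu=2\lambda\alpha^2$. Its minimum is $M(x_*)=0$. Define
$$\mathcal E=M(y)+\tfrac\nu2\|z-x_*\|^2.$$

First suppose the proximal step is exact. With $g=\nabla M(v)$, the update is
$$y^+=v-\frac g{2\lambda},\qquad z^+=(1-\alpha)z+\alpha v-\frac\alpha\nu g.$$
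Smoothness and strong convexity give
$$M(y^+)\le(1-\alpha)M(y)+\langle g,v-(1-\alpha)y-\alpha x_*\rangle-\tfrac{\alpha\nu}2\|v-x_*\|^2-\tfrac{\|g\|^2}{4\lambda}.$$
Convexity of the squared norm gives
$$\tfrac\nu2\|z^+-x_*\|^2\le\tfrac{(1-\alpha)\nu}2\|z-x_*\|^2+\tfrac{\alpha\nu}2\|v-x_*\|^2-\alpha\langle g,(1-\alpha)z+\alpha v-x_*\rangle+\tfrac{\|g\|^2}{4\lambda}.$$
When we add these, the inner products cancel because $(1+\alpha)v=y+\alpha z$. Hence $\mathcal E^+\le(1-\alpha)\mathcal E$.

The computed $y^+$ differs from the exact one by at most $\sqrt{\delta/\lambda}$, and $z^+$ differs by at most $\sqrt{\delta/\lambda}/\alpha$. The function $\sqrt M$ is $\sqrt\lambda$-Lipschitz, since $\|\nabla M\|^2\le4\lambda M$. Consequently
$$\sqrt{\mathcal E^+}\le(1-\alpha/2)\sqrt{\mathcal E}+\sqrt{2\delta}.$$
Initially $\mathcal E\le2\lambda D^2$, so after $t$ steps
$$\sqrt{\mathcal E}\le e^{-\alpha t/2}\sqrt{2\lambda}\,D+2\sqrt{2\delta}/\alpha.$$
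At $t=T$, each term is at most $\frac12\sqrt{\nu\varepsilon/L}$. Thus
$$F(y)-F(x_*)\le\tfrac L2\|y-x_*\|^2\le L\mathcal E/\nu\le\varepsilon.$$

The same estimate gives $\|v\|=O(D/\alpha)$ throughout. So $\Lambda=\widetilde O(1)$ in every call, and Proposition 4.1 gives the stated costs. ∎

### A.3 Analysis for Nonconvex Cases

**Proof of Theorem 5.1.** Since $F_v$ is $(L+2\lambda)$-smooth, each call returns $x$ with
$$\|\nabla F_v(x)\|^2\le2(L+2\lambda)\delta=\varepsilon/16.$$
If the algorithm stops, then $\|\nabla F(x)\|\le\sqrt\varepsilon/4+2\lambda\|x-v\|\le\sqrt\varepsilon$.

Every call satisfies $F(x)+\lambda\|x-v\|^2\le F(v)+\delta$. A call that does not stop the algorithm therefore decreases $F$ by at least $\varepsilon/(32\lambda)$. There are at most $1+32\lambda\Delta/\varepsilon$ calls, and each moves the center by at most $\sqrt{(\Delta+\delta)/\lambda}$. As $L/P\le\lambda\le2L$, we have $\Lambda=\widetilde O(1)$ throughout. Proposition 4.1 completes the proof. ∎

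## B Analysis of Deterministic Protocols

The hard instances are chains. Each link hides a direction that is the mean of vectors held by paired workers. Until a pair has sent $\Omega(d)$ bits, its messages are consistent with two possibilities. Its two vectors may cancel, or they may contribute to a common direction that the other workers have not queried.

### B.1 The Adversary

We use Gaussian concentration in the following form [28]. If $g\sim N(0,I/n)$ on a Euclidean space and $T$ is a Borel set, then
$$\Pr[g\in T]\cdot\Pr[\operatorname{dist}(g,T)\ge s]\le e^{-ns^2/4}.\tag{4}$$

**Lemma B.1.** Let $E\subseteq\mathbb R^d$ be a subspace of dimension $n\ge C\ln(2m)$, with Gaussian measure $\gamma=N(0,I/n)$. Let $S_1,\dots,S_m\subseteq\{a\in E:\|a\|\le2\}$ be Borel sets with $\gamma(S_i)\ge\frac34e^{-n/256}$. Let $W\subseteq E$ be a subspace of dimension at most $n/2$, and let $X\subset\mathbb R^d$ have at most $N$ points, where $N\ge1$. Put $\eta=32\sqrt{\ln(4N)/n}$.

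Then there are a unit vector $e$ and points $b_i,b_i'\in S_i$ such that, for all $i$ and all $x\in X$,
$$b_i-b_i'\perp W,\qquad|\langle b_i-b_i',x\rangle|\le2\eta\|x\|,\qquad\langle b_i-b_i',e\rangle\ge\tfrac12.$$

*Proof.* We first use the random shift from the proof of the dual Sudakov inequality [27]. Let
$$Z=\{a\in E:|\langle a,x\rangle|\le\eta\|x\|\text{ for all }x\in X\}.$$
Draw $\zeta\sim N(0,\sigma^2I)$ on $E$, with $\sigma^2=512/n$. A union bound gives $\Pr[\zeta\in Z]\ge1/2$. Since $Z$ is symmetric, every $a\in E$ with $\|a\|\le2$ satisfies
$$\Pr[a\in\zeta+Z]=e^{-\|a\|^2/(2\sigma^2)}\,\mathbb E\big[1_Z(\zeta)\cosh(\langle a,\zeta\rangle/\sigma^2)\big]\ge\tfrac12e^{-n/256}.$$
By averaging, there is $\zeta_i$ such that $S_i'=S_i\cap(\zeta_i+Z)$ has measure at least $\frac38e^{-n/128}$.

Now let $g\sim N(0,I/n)$ on $E\cap W^\perp$. By Fubini's theorem, there is $w_i\in W$ such that the slice
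$$T_i=\{t\in E\cap W^\perp:w_i+t\in S_i'\}$$
satisfies $\Pr[g\in T_i]\ge\frac38e^{-n/128}$.

By (4), each event $\operatorname{dist}(\pm g,T_i)\ge1/4$ has probability at most $3e^{-n/128}$. Chebyshev's inequality gives $\Pr[\|g\|<1/2]\le32/n$. These probabilities sum to less than one, so some $g$ avoids all the events.

Choose $t_i,t_i'\in T_i$ within $1/4$ of $g$ and $-g$ respectively. Set $b_i=w_i+t_i$, $b_i'=w_i+t_i'$ and $e=g/\|g\|$. The first two claims hold by construction. For the third, $\langle b_i-b_i',e\rangle\ge2\|g\|-\frac12\ge\frac12$. ∎

**Frames.** Let $m=\lfloor P/3\rfloor$. Call workers $1,\dots,2m$ *senders* and the others *receivers*. Both kinds may broadcast. For $P\ge3$, the weights
$$\omega_s=\frac P{2m},\qquad\omega_r=\frac P{P-2m}$$
are at most $3$.

A *frame* of length $R$ consists of unit vectors $v_j$ and *hints* $a_{j,p}$, for $j\le R$ and senders $p$, with these properties:

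- Every hint has norm at most $2$.
- The mean $u_j=\frac1{2m}\sum_pa_{j,p}$ has norm at least $1/8$.
- The vectors $v_j$ and the spaces $E_j=\operatorname{span}\{a_{j,p}\}_p$ are all mutually orthogonal.

For a point $x$, write
$$y_j=\langle v_j,x\rangle,\qquad s_{j,p}=\langle a_{j,p},x\rangle,\qquad z_j=\langle u_j,x\rangle.$$

**Staged runs.** Put $n=\lfloor d/2\rfloor$ and $B_0=\lfloor mn/512\rfloor$. In our parameter ranges, $B_0\ge cPd$. Pad a protocol with idle turns to length $RB_0$, and divide it into $R$ stages of $B_0$ turns.

A *view* $f_p^j$ is a function determined by the frame vectors of index less than $j$ and, if $p$ is a sender, by its own hint $a_{j,p}$. Its value and gradient must be jointly continuous in that hint and $x$. In the *staged run*, the queries of worker $p$ in stage $j$ are answered using $f_p^j$.

**Proposition B.2.** Fix a deterministic $(RB_0,Q)$-protocol and rules defining the views. Let $P\ge3$, $d\ge CPR$ and $\eta=32\sqrt{\ln(4PQ)/n}$. There is a frame for which every point $x$ queried in stage $j$ of the staged run satisfies:

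1. $|y_k|\le\eta\|x\|$ for all $k\ge j$.
2. $|z_j|\le\eta\|x\|$ if the query is made by a receiver.

If $d\ge CP(R+Q)$, we can obtain both conclusions with $\eta=0$, together with $x\perp E_k$ for all $k>j$. We call this the exact version.

*Proof.* Suppose the vectors of index less than $j$ have been chosen. They determine the first $j-1$ stages. Choose an $n$-dimensional subspace $E$ orthogonal to these vectors, of which there are at most $PR$. In the exact version, also make $E$ orthogonal to all earlier queries, of which there are at most $PQ$.

*Fixing the bits.* Pair $i$ will receive the hints $a_{j,2i-1}=b_i$ and $a_{j,2i}=-b_i'$. We maintain Borel sets $S_i\subset E$ such that all choices of $b_i,b_i'\in S_i$ produce the same bits so far. Initially $S_i$ is the ball of radius $2$, which has measure at least $3/4$.

A receiver's view contains no hint of index $j$. Its queries and its bit are therefore the same for all remaining choices. When a sender in pair $i$ acts, the earlier bits are fixed, so its bit is a Borel function of its own vector $b_i$ or $b_i'$. This function splits $S_i$ into two parts, and we keep one of larger measure. The invariant is preserved in both cases.

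*Fixing the hints.* The stage has at most $mn/512$ turns, so at least half of the pairs take at most $n/256$ turns. These pairs end with $\gamma(S_i)\ge\frac34e^{-n/256}$.

Let $X$ be the set of receivers' queries in this stage, which is now fixed. Apply Lemma B.1 to these pairs with $N=PQ$. In the exact version, let $W$ be the projection of $\operatorname{span}X$ onto $E$, and otherwise let $W=\{0\}$. For every other pair, choose any $b_i=b_i'\in S_i$. Then
$$u_j=\frac1{2m}\sum_i(b_i-b_i')$$
satisfies $\langle u_j,e\rangle\ge1/8$ and conclusion 2.

*Fixing $v_j$.* All queries of the first $j$ stages are now determined. Draw $v_j$ uniformly from the unit sphere of an $n$-dimensional subspace orthogonal to the frame so far. For each query,
$$\Pr[|\langle v_j,x\rangle|>\eta\|x\|]\le2e^{-n\eta^2/2}<\frac1{PQ}.$$
So one choice works for all of them. In the exact version, take $v_j$ orthogonal to the frame and to all these queries. Induction on $j$ completes the construction. ∎

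For each instance below, we check that the true losses have the same values and gradients as the views at every query of the staged run. By induction over queries, the staged run is then the true run.

### B.2 Analysis for Convex Cases

**Proof of Theorem 4.3.** Set
$$\rho_0=\frac\rho{60},\quad\beta=\sqrt{\frac\mu{\rho_0}}\le1,\quad J=\Big\lfloor\frac{\ln(\mu D^2/\varepsilon)}{64\beta}\Big\rfloor\ge1,\quad R=J+\lceil1/\beta\rceil.$$
It suffices to defeat protocols with $B\le JB_0$.

*The instance.* Let $y_0$ be the constant $D\sqrt{\beta/128}$. Define
$$f_p(x)=\frac\mu2\|x\|^2+\rho_0\begin{cases}\omega_s\Big[\sum_{j=1}^R(y_{j-1}^2-y_{j-1}s_{j,p})+y_R^2\Big]&\text{for senders},\\[4pt]\omega_r\sum_{j=1}^R(z_j^2-z_jy_j)&\text{for receivers}.\end{cases}$$
For each worker, the summands act on mutually orthogonal subspaces and have Hessians of norm at most $10$. Thus $\|\nabla^2f_p\|\le\mu+30\rho_0\le\rho$. Also $\|\nabla f_p(0)\|\le6\rho_0y_0\le LD$.

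Write $t_{2j}=y_j$, $t_{2j-1}=z_j$ and $t_{2R+1}=0$. Then
$$F(x)=\frac\mu2\|x\|^2+\frac{\rho_0}2\Big[t_0^2+\sum_{k=0}^{2R}(t_k-t_{k+1})^2\Big],$$
which is $\mu$-strongly convex.

*The run.* In the view for stage $j$, keep the term $\frac\mu2\|x\|^2$. A sender also keeps the summands of index at most $j$, but not $y_R^2$. A receiver keeps the summands of index less than $j$.

Take the frame from the exact version of Proposition B.2. At each query, every omitted monomial is a product of two linear forms that both vanish. So values and gradients agree with those of $f_p$. The output is queried by stage $J$, and hence
$$t_k(x_{\rm out})=0\qquad\text{for }k\ge2J.\tag{5}$$

*The minimizer.* For $1\le k\le2R$, write $t_k=\langle e_k,x\rangle$. The vectors $e_k$ are orthogonal, with norms in $[1/8,2]$. The minimizer lies in their span, and $t_k^*=t_k(x_*)$ satisfies
$$(2+q_k)t_k^*=t_{k-1}^*+t_{k+1}^*,\qquad q_k=\beta^2/\|e_k\|^2\in[\beta^2/4,\,64\beta^2].$$

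A sequence $w$ with nonnegative endpoints and $(2+q_k)w_k\ge w_{k-1}+w_{k+1}$ is nonnegative, since it cannot have a negative interior minimum. We also have
$$2\cosh(\beta/4)-2\le q_k\le2\cosh(8\beta)-2.$$
Comparing $t^*$ with exponential sequences therefore gives
$$t_0\big(e^{-8\beta k}-e^{-8\beta(2R+1)}\big)\le t_k^*\le t_0e^{-\beta k/4}.$$

The upper bound yields $\|x_*\|^2\le64\sum_{k\ge1}(t_k^*)^2\le128t_0^2/\beta=D^2$, so Assumption 2 holds. The lower bound yields $t_k^*\ge\frac12t_0e^{-16\beta J-8}$ for $2J\le k\le2J+1/\beta$. There are at least $1/\beta$ such indices. By (5),
$$F(x_{\rm out})-F(x_*)\ge\frac\mu8\sum_{k\ge2J}(t_k^*)^2\ge c\mu D^2e^{-32\beta J}\ge c\sqrt{\mu D^2\varepsilon}.$$
This exceeds $\varepsilon$ when $\varepsilon/(\mu D^2)$ is below a sufficiently small absolute constant. ∎

### B.3 Analysis for Nonconvex Cases

We first construct an instance with accuracy $1$ and constant smoothness. Put $K=192$ and $y_0=1$. Fix two smooth, bounded, nondecreasing functions with bounded first and second derivatives:

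- $\Psi$ equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$.
- $\Phi$ is nonnegative, satisfies $\Phi'\le1$, and has $\Phi'=1$ on $[-8K-20,\,8K+20]$.

Given a frame, define the links
$$A_{j,p}=\begin{cases}\omega_s\,\Psi(y_{j-1})\,\Phi(s_{j,p})&\text{for senders},\\ \omega_r\,\Psi(y_{j-1})\,\Psi(z_j)\,\Phi(y_j)&\text{for receivers}.\end{cases}$$
Their average over the workers is
$$A_j=\Psi(y_{j-1})\Big[\frac1{2m}\sum_{p\le2m}\Phi(s_{j,p})+\Psi(z_j)\Phi(y_j)\Big].$$

To keep the workers similar, we let them differ only in the last active link. Define
$$\Theta_j=1-\Psi\Big(2\sum_{k=j}^R\Psi(2y_k)^2\Big),\qquad H=\sum_{j=1}^RA_j,\qquad U_p=\sum_{j=1}^R\Theta_j(A_{j,p}-A_j).$$
Let $\chi(x)=1-\Psi(\|x\|/(2r))$, where $r=C_1\sqrt R$ and $C_1\ge1$ is a constant chosen below. This cutoff equals $1$ for $\|x\|\le r$ and $0$ for $\|x\|\ge2r$. The local losses are
$$f_p=\tfrac12\|x\|^2-K\chi\,(H+U_p).$$
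Since $\sum_pU_p=0$, their average is $F=\frac12\|x\|^2-K\chi H$.

**Lemma B.3.** There are absolute constants $C_1,C_2\ge1$ such that, for every frame and every $x$,
$$\|\nabla^2f_p\|\le C_2,\qquad\|\nabla f_p-\nabla F\|\le C_2,\qquad K\|\nabla(\chi H)\|+1<r.$$
Moreover, $F(0)-\inf F\le C_2R$ and $\|\nabla f_p(0)\|^2\le C_2R$.

*Proof.* Each link and its first two derivatives are bounded by constants. The link $A_j$ depends only on the projection of $x$ onto $\operatorname{span}(v_{j-1},E_j,v_j)$, with $v_0$ omitted. These subspaces are orthogonal for distinct indices of equal parity. Hence
$$0\le H\le CR,\qquad\|\nabla H\|\le C\sqrt R,\qquad\|\nabla^2H\|\le C.$$

On the support of $\Theta_j$, the sum $\sum_{k\ge j}\Psi(2y_k)^2$ is at most $1/2$. There, its gradient has squared norm
$$16\sum_{k\ge j}\Psi(2y_k)^2\,\Psi'(2y_k)^2\le C.$$
Its Hessian is diagonal in the vectors $v_k$, with bounded entries. So the first two derivatives of $\Theta_j$ are bounded by constants.

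The support of the $j$-th summand of $U_p$ lies in
$$\{y_{j-1}\ge\tfrac12\}\cap\{y_k<\tfrac12\text{ for all }k\ge j\}.$$
These sets are pairwise disjoint. Thus $U_p$ and its first two derivatives are bounded by constants.

Finally, $\|\nabla\chi\|\le C/r$ and $\|\nabla^2\chi\|\le C/r^2$. The product rule gives $\|\nabla(\chi H)\|\le C\sqrt R$ uniformly over $C_1\ge1$, so a large $C_1$ gives the third inequality. The remaining claims follow from the product rule, $F(0)\le0$ and $F\ge-K\sup H$. ∎

**Lemma B.4.** If $\|\nabla F(x)\|\le1$, then $\|x\|<r$ and $y_R\ge1$.

*Proof.* By Lemma B.3, $\|x\|\le1+K\|\nabla(\chi H)\|<r$. Hence $x=K\nabla H(x)+e$ with $\|e\|\le1$. We prove $y_j\ge1$ by induction, starting from $y_0=1$.

Assume $y_{j-1}\ge1$. Projecting onto $E_j$ gives
$$x_j=Kw+\beta u_j+e_j,\qquad w=\frac1{2m}\sum_p\Phi'(s_{j,p})\,a_{j,p},\qquad\beta=K\Psi'(z_j)\Phi(y_j)\ge0,$$
where $x_j$ and $e_j$ are the projections of $x$ and $e$. Note that $\|w\|\le2$.

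Suppose $z_j<1$. Taking the inner product with $u_j$ and using $\|u_j\|\ge1/8$ gives $\beta\|u_j\|\le2K+9$. Therefore $\|x_j\|\le4K+10$ and $|s_{j,p}|\le8K+20$. It follows that $\Phi'(s_{j,p})=1$ for all senders, so $w=u_j$. But then
$$z_j\ge K\|u_j\|^2-\|u_j\|\ge K/64-2=1,$$
a contradiction. Thus $z_j\ge1$.

The link $A_{j+1}$, if present, is nondecreasing in $y_j$. Since $\Psi(y_{j-1})=\Psi(z_j)=1$, the component along $v_j$ gives
$$y_j\ge K\Phi'(y_j)-1.$$
In particular $y_j\ge-1$. If $y_j<1$, then $\Phi'(y_j)=1$ and $y_j\ge K-1$, which is impossible. Hence $y_j\ge1$. ∎

**Proof of Theorem 5.2.** For $i<j$, let $\Theta_i^j$ be $\Theta_i$ with its sum restricted to $i\le k<j$. Define the views
$$f_p^j=\tfrac12\|x\|^2-K\chi\Big[\sum_{i<j}\big(A_i+\Theta_i^j(A_{i,p}-A_i)\big)+1_{\{p\text{ is a sender}\}}A_{j,p}\Big].$$
They involve only frame vectors of index less than $j$ and the sender's own hint. For a protocol with $B\le RB_0$, take the frame from Proposition B.2. If $d\ge CR(P+\ln Q)$, then $2r\eta<1/4$.

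Consider a query $x$ in stage $j$. If $\|x\|>2r$, both $f_p$ and $f_p^j$ equal $\frac12\|\cdot\|^2$ near $x$. Otherwise $|y_k|<1/4$ for all $k\ge j$, and the following hold near $x$:

- $\Theta_i=\Theta_i^j$ for $i<j$.
- $\Theta_j=1$, so link $j$ contributes exactly $A_{j,p}$ to $H+U_p$.
- All links of index greater than $j$ vanish.
- If $p$ is a receiver, then $A_{j,p}=0$ because $|z_j|<1/4$.

Thus $f_p=f_p^j$ near every query, and the staged run is the true run. Every query has $\|x\|>2r$ or $y_R<1/4$. Lemma B.4 then gives $\|\nabla F(x)\|>1$.

It remains to rescale. Put
$$\rho_0=\frac\rho{C_2},\qquad R=\Big\lfloor\frac{\rho\Delta}{C_2^2\varepsilon}\Big\rfloor,\qquad\tilde f_p(x)=\frac\varepsilon{\rho_0}\,f_p\Big(\frac{\rho_0x}{\sqrt\varepsilon}\Big).$$
This multiplies gradients by $\sqrt\varepsilon$ and Hessians by $\rho_0$. By Lemma B.3, the functions $\tilde f_p$ are $\rho$-smooth and satisfy Assumption 3. They satisfy Assumption 4 whenever $\mathcal V\ge C_2^2\varepsilon$.

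A protocol for the rescaled functions is also one for the original functions, by a change of variables. So if $B\le RB_0$, there is a frame on which all its queries have squared gradient norm above $\varepsilon$. Since $RB_0\ge cPd\rho\Delta/\varepsilon$, the theorem follows. ∎

**Proof of Corollary 5.3.** For (a) and (b), suppose that at each iterate we have an estimate $w$ with $\|w-\nabla F(x)\|\le\sqrt\varepsilon/4$. If $\|w\|\le\frac34\sqrt\varepsilon$, then $x$ is a solution. Otherwise, a step of length $\sqrt\varepsilon/(2L)$ in the direction $-w$ decreases $F$ by at least $\varepsilon/(8L)$. So $O(L\Delta/\varepsilon)$ steps suffice.

In (a), use $w=\nabla f_1(x)$.

In (b), let $w$ be the mean of the vectors $\mathrm{Round}_{\sqrt\varepsilon/2}(\nabla f_p(x))$. Successive rounded gradients of a worker differ by a lattice point of norm at most $\sqrt\varepsilon$, which takes $O(d)$ bits by (1). The first message takes $O(d\log(2+L\Delta/\varepsilon))$ bits. The total is $O(PdL\Delta/\varepsilon)$, which matches Theorem 5.2.

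For (c), we use quantized SGD in the manner of [3]. At each step, one uniformly random worker broadcasts an unbiased stochastic rounding $w$ of its gradient to $\sqrt{\varepsilon/d}\,\mathbb Z^d$. This estimator of $\nabla F(x)$ has variance at most $\mathcal V+\varepsilon$. Take step size $s=\varepsilon/(2L(\mathcal V+\varepsilon))$ and $T=\lceil4\Delta/(s\varepsilon)\rceil$ steps. The descent lemma gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|^2\le\frac{2\Delta}{sT}+sL(\mathcal V+\varepsilon)\le\varepsilon,$$
so a uniformly random iterate meets the goal. The time average of $\mathbb E\|w\|^2$ is at most $\mathcal V+2\varepsilon$. By (1) and Jensen's inequality, the expected cost is $O(Td\log(2+\mathcal V/\varepsilon))$. This is $O(dL\Delta/\varepsilon)$ when $\mathcal V=O(\varepsilon)$. ∎
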